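# PATTERN SEARCH WHEN EVALUATIONS FAIL AT RANDOM: EXACT THRESHOLDS FOR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze generalized pattern search (GPS) when each point, independently with probability $p$, returns no value, and fails again whenever it is retried. The failures are then dense, so the usual derivative-based optimality results do not apply. We show that mesh coarsening restores them, and we determine how much is needed. Consider the instances that accept the first improved point, divide the mesh size by a rational $\tau$ after an unsuccessful poll, multiply it by $\tau^w$ after an improvement, and use no direction whose integer coordinates are all divisible by the numerator of $\tau$. Any SEARCH step that cannot foresee the failures is allowed. These instances all have a stationary limit point almost surely, on every continuously differentiable function with bounded level sets, if and only if $w\ge(1-p)^{-1}-(1-p)$. For halving and doubling, this means $p\le(3-\sqrt5)/2$. The underlying theorem needs no smoothness and extends, with a larger $w$, to other directions and refinement rules. Under the usual local hypotheses, it gives Clarke and KKT conditions at some limit point. For an empty SEARCH and a fixed poll set satisfying an arithmetic condition, the exact threshold is $p^h\le w/(w+1)$, where $h$ is the least number of poll directions in an open half-space.

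**Key words.** pattern search algorithm, hidden constraints, failed evaluations, mesh coarsening, derivative-free convergence analysis

**AMS subject classifications.** 90C30, 90C56, 65K05, 60G42

## 1. Introduction.

Torczon [16] established the convergence of generalized pattern search (GPS) on smooth unconstrained problems, and Lewis and Torczon [12] treated linear constraints. Audet and Dennis [3] rebuilt the theory around Clarke's calculus [6], so that smoothness is needed only near a limit point. They had a specific difficulty in mind: simulation codes may return no value, without warning, at feasible points. They cite a helicopter rotor problem [5] on which GPS did well although about 66% of the evaluations failed. Their first order conditions, however, require a neighborhood of the limit point that is free of failures. They point out [3, section 3.1] that their analysis gives no information on derivatives when failures accumulate there. This paper treats that case.

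We study the problem

$$\min_{x\in\Omega}f(x),\qquad f:\mathbb R^n\to\mathbb R\cup\{\infty\},\tag{1.1}$$

when evaluations fail on a random set $F$. In the basic model, every point that the algorithm could reach belongs to $F$ independently with probability $p$. The set is drawn once, as befits a deterministic simulation, so repeating an evaluation does not help. Since $F$ is dense, the function seen by the algorithm is Lipschitz near no point. We ask whether GPS still finds a stationary point of $f$.

The answer depends on mesh coarsening, which the classical theory permits but does not need. Suppose that the mesh size is divided by $\tau$ after an unsuccessful poll and multiplied by $\tau^w$ after an improvement. Suppose also that each iteration stops at its first improved point, and that the directions satisfy the mild divisibility condition of section 2. Theorem 3.8 shows that all such instances almost surely have a stationary limit point, on all continuously differentiable functions with bounded level sets, exactly when

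$$p\le p^*(w)=\frac{w+2-\sqrt{w^2+4}}{2}.\tag{1.2}$$

| $w$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $p^*(w)$ | 0 | 0.381… | 0.585… | 0.697… | 0.763… |

Thus, with $\tau=2$ and a failure rate of 66%, multiplying the mesh size by 8 after each improvement is enough. This holds for any SEARCH step that learns about $F$ only through its evaluations. Multiplying by 2 is not enough, even for plain coordinate search (Theorem 3.12).

Earlier work does not cover this situation. The analyses of mesh adaptive direct search [4] and of discontinuous objectives [17] use directions hypertangent to the set of evaluable points, and there are none when $F$ is dense. The covering step of [2] changes the algorithm so that it samples a whole neighborhood densely. Liu and Roberts [13] handle failures that are redrawn at each call, by sampling a point repeatedly.

The closest results concern random poll directions. Gratton, Royer, Vicente, and Zhang [9] prove convergence, under sufficient decrease, if every poll contains a good descent direction with conditional probability at least $1/(w+1)$ in our notation. Huang and Zhang [11] prove nonconvergence under a reverse condition. From these papers we take the idea of treating the logarithm of the step size as a random walk. Their convergence hypothesis fails here, because a poll can land on points already known to fail, and its conditional probability of success is then zero. This has a real cost: for $w\ge1$, $p^*(w)$ is strictly smaller than the value $w/(w+1)$ that their theory suggests.

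Our main tool for controlling such repetitions is arithmetic. We measure the position of each known failure relative to the incumbent by its divisibility by the numerator of $\tau$. A known failure can be polled again only at mesh sizes that match this measurement. Moreover, a suitable step on a fine mesh gives the same measurement to all failures left from coarser meshes. Counting the mesh sizes at which a repetition is possible leads to a submartingale.

The failure model is an idealization, and we do not claim that it describes the rotor simulation. The main convergence theorem needs only an upper bound on conditional failure probabilities. Regions where evaluation always fails can be absorbed into $f$.

Section 2 describes the algorithm and the model. Section 3 proves the main theorem, derives optimality conditions, shows that (1.2) is exact, and then treats fixed poll sets. Section 4 lists some open questions.

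## 2. GPS algorithms with failed evaluations.

We use the framework of [3]. Let $f_\Omega$ equal $f$ on $\Omega$ and $\infty$ elsewhere. Let $D=G\bar Z$ be a finite positive spanning set of distinct nonzero directions, where $G$ is nonsingular and $\bar Z$ is an integer matrix. Write $\tau=r/s>1$ in lowest terms. The mesh size at iteration $k$ is $\Delta_k=\tau^{\ell_k}\Delta_0$, and we call the integer $\ell_k$ the *level*. The mesh is

$$M_k=\{x_k+\Delta_kDz:\ z\in\mathbb Z_+^{|D|}\}\subseteq x_k+\Delta_kG\mathbb Z^n .$$

All trial points lie in the countable set $\mathcal M=x_0+\Delta_0G\mathbb Q^n$. The failure set $F$ is a random subset of $\mathcal M\setminus\{x_0\}$.

**An opportunistic GPS algorithm.**

- *Initialization.* Choose $x_0$, $\Delta_0>0$, and integers $a\ge1$ and $0\le w\le w^+$. Set $\ell_0=0$.
- *SEARCH and POLL steps.* Try finitely many points of $M_k$, possibly none. Then try the poll points $x_k+\Delta_kd$, $d\in D_k$, in any order, where $D_k\subseteq D$ is a positive spanning set. Stop as soon as a trial point $y$ satisfies $y\notin F$ and $f_\Omega(y)<f(x_k)$.
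- *Parameter update.* If such a point was found, set $x_{k+1}=y$ and $\ell_{k+1}=\ell_k+w_k$ for some integer $w_k\in[w,w^+]$. Otherwise the iteration is *unsuccessful*: set $x_{k+1}=x_k$ and $\ell_{k+1}=\ell_k-a_k$ for some integer $a_k\in[1,a]$.

This is the algorithm of [3], applied to the function that equals $f_\Omega$ off $F$ and $\infty$ on $F$, with the option of stopping at the first improvement always taken. Example 3.9 shows that this restriction cannot be dropped.

Let $c\ge0$ be the largest integer such that $r^c$ divides all entries of some column of $\bar Z$, and put

$$m=a+c .$$

An instance is *standard* if $m=1$ and $w_k=w$ for all $k$. For every $\tau$, we have $c=0$ whenever the entries of each column of $\bar Z$ have greatest common divisor 1, as they do for the coordinate directions.

A *refining subsequence* [3] is a subsequence of unsuccessful iterations along which $\Delta_k\to0$. We use two elementary facts.

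First, two iterations at the same level have different incumbents. Indeed, an incumbent is never revisited, and the level strictly decreases while it remains in place.

Second, if $\{x_k\}$ is bounded, then $\{\Delta_k\}$ is bounded and

$$\liminf_{k\to\infty}\Delta_k=0\tag{2.1}$$

for every $F$ [3, Lemma 3.3 and Proposition 3.4]. The proof of (2.1) uses only the boundedness of these two sequences. If the levels were also bounded below, the iterates would lie in a bounded part of a translated lattice, so that all but finitely many iterations would be unsuccessful, a contradiction.

## 3. Convergence analysis.

The main convergence result is Theorem 3.4, which makes no smoothness assumption. Theorem 3.8 shows that its constant is exact for standard instances.

### 3.1. Assumptions and the failure model.

Fix $p\in(0,1)$ and put $q=1-p$. We use the following assumptions.

**A1:** The function $f_\Omega$ is bounded below, and $f_\Omega(x_0)<\infty$.

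**A2:** The iterates are almost surely bounded.

**A3:** Whenever a point is tried for the first time, its conditional probability of failure, given the run so far and the choice of that point, is at most $p$.

We say that failures are *independent at rate $p$* if the points of $\mathcal M\setminus\{x_0\}$ belong to $F$ independently with probability $p$, and the algorithm learns about $F$ only through its trials. This implies A3. The algorithm may use its own random numbers and any information about $f$, including a perfect surrogate.

Let $x$ be the incumbent at some moment of the run. An *obstacle* is a previously tried point $y$ with $f_\Omega(y)<f(x)$, and its *depth* is $f(x)-f_\Omega(y)$. Every obstacle belongs to $F$, since it would otherwise have been accepted. Our first lemma says that deep obstacles are rare.

**Lemma 3.1.** *Under A1 and A3, the following hold almost surely.*

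(i) *There is a finite random constant $C$ such that, at every moment and for every integer $i\ge1$, at most $Ci$ obstacles have depth at least $2^{-i}$.*

(ii) *For every level $j$ and every $\eta>0$, all but finitely many unsuccessful iterations at level $j$ satisfy $f_\Omega(x_k+\Delta_kd)\ge f(x_k)-\eta$ for all $d\in D_k$.*

*Proof.* For $\beta\in\mathbb R$, let $N(\beta)$ be the number of distinct points with $f_\Omega<\beta$ that are tried and fail before any such point returns a value. By A3, $\Pr\{N(\beta)\ge t\}\le p^t$ for all integers $t\ge0$.

Let $B_i$ be the set of multiples of $2^{-i}$ in $[\inf f_\Omega-1,\,f(x_0)]$. Given an incumbent $x$, choose $\beta\in B_i$ with $f(x)-2^{-i}<\beta\le f(x)$. No point with $f_\Omega<\beta$ has yet returned a value. Hence at most $N(\beta)$ obstacles have depth at least $2^{-i}$.

Choose an integer $C_0$ with $p^{C_0}\le1/4$. Since $|B_i|=O(2^i)$, the probability that $\max_{\beta\in B_i}N(\beta)\ge C_0i$ is $O(2^{-i})$. Each of these maxima is almost surely finite, so the Borel–Cantelli lemma gives (i).

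For (ii), let $f_\infty=\lim_kf(x_k)$. When $k$ is large, a poll point that violates the inequality has $f_\Omega<f_\infty-\eta/2$. At an unsuccessful iteration it is tried, and it then remains an obstacle of depth greater than $\eta/2$ forever. By (i), there are finitely many such points. Iterations at level $j$ have distinct incumbents, so each point lies in at most $|D|$ of their poll sets. ∎

Thus failures cannot mislead the algorithm indefinitely at a fixed level. The remaining danger is that they drive the mesh size to zero.

### 3.2. Mesh refinement.

Call an unsuccessful iteration *genuine* if $f_\Omega(x_k+\Delta_kd)\ge f(x_k)$ for all $d\in D_k$. If an unsuccessful iteration is not genuine, then its poll set contains an obstacle when the mesh is refined. We show that, with enough coarsening, such refinements cannot by themselves make $\Delta_k$ tend to zero.

Let $\mathcal R$ be the ring of rational numbers whose denominators are coprime to $r$. The groups $r^j\mathcal R^n$, $j\in\mathbb Z$, decrease with $j$, have union $\mathbb Q^n$, and have intersection $\{0\}$. For $u=\Delta_0Gz$ with $0\ne z\in\mathbb Q^n$, define

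$$\nu(u)=\max\{j\in\mathbb Z:\ z\in r^j\mathcal R^n\},$$

and put $\nu(0)=\infty$. For prime $r$, this is the usual $r$-adic valuation. The group property gives

$$\nu(u\pm u')\ge\min\{\nu(u),\nu(u')\},\quad\text{with equality if }\nu(u)\ne\nu(u').\tag{3.1}$$

When the incumbent is $x$, we call $\nu(y-x)$ the *order* of the point $y$. Since $s$ is invertible in $\mathcal R$, we have $\nu(\tau u)=\nu(u)+1$. Consequently, at level $\ell$, every mesh point has order at least $\ell$, and every poll point has order in $[\ell,\ell+c]$.

Suppose that the incumbent moves to a point of order $v$. No new obstacle is created, and some may disappear. By (3.1), the orders of those that remain change as follows:

$$\text{orders below }v\text{ are unchanged;}\qquad\text{orders above }v\text{ become }v;\qquad\text{order }v\text{ becomes at least }v.\tag{3.2}$$

We say that an obstacle of order $v$ *blocks* the $m$ levels $v-m+1,\dots,v$. The state of the algorithm is *clear* if no obstacle has order at least $\ell$, the current level. Define

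$$\Psi=\ell-\#\{\text{blocked levels }j\le\ell\},\qquad \Phi=\Psi+mq\,\mathbf 1_{\{\text{the state is clear}\}}.$$

Both are finite, and $\Phi\le\ell+m$. If the blocked levels are held fixed, increasing $\ell$ cannot decrease $\Psi$.

A *test* is a first trial of a point $y$ with $f_\Omega(y)<f(x)$. If it returns a value, $y$ becomes the incumbent and the mesh is coarsened. If it fails, $y$ becomes an obstacle. Other trials do not change $\Phi$. A test at a point of order $v$ has one of three types, determined before its outcome:

- type I, if the state is clear;
- type II, if the state is not clear, $v<\ell+m$, and no obstacle has order $v$;
- type III, in all other cases.

**Lemma 3.2.** *Suppose that $w\ge m$. The refinement that ends a nongenuine unsuccessful iteration leaves $\Phi$ unchanged. A test, together with any resulting coarsening, changes $\Phi$ by at least the following amount.*

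| Type | Value returned | Failure |
|---|---|---|
| I | $w$ | $-m(1+q)$ |
| II | $w-mp$ | $-m$ |
| III | $0$ | $0$ |

*Proof.* At a nongenuine refinement, some obstacle has order $v\in[\ell,\ell+c]$. Since $v-m+1\le\ell-a+1$, it blocks all of the levels $\ell-a+1,\dots,\ell$. Lowering $\ell$ by $a_k$ therefore removes exactly $a_k$ blocked levels from the count, and $\Psi$ is unchanged. The state is clear neither before nor after.

Next consider a failed test of order $v$. It blocks at most $m$ new levels, and the term $mq$ can be lost only in type I. In type III, either $v\ge\ell+m$, so that the levels it blocks exceed $\ell$, or those levels were blocked already. This proves the last column.

Finally, consider a test of order $v\ge\ell$ that returns a value.

In type I, all obstacles have order below $\ell$, and by (3.2) they keep their orders. No level above $\ell$ is blocked, so $\Psi$ increases by at least $w$. The state remains clear.

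In type II, (3.2) shows that all obstacles now have order at most $v$. Since $v<\ell+m\le\ell+w$, the new state is clear. Every level that is now blocked either was blocked before and is at most $\ell$, or belongs to $[v-m+1,v]$. Here we use that this interval contains all levels in $(\ell,v]$. Hence $\Psi$ increases by at least $w-m$, and $\Phi$ by at least $w-m+mq=w-mp$.

In type III, (3.2) shows that every newly blocked level is at least $v-m+1$. If $v\ge\ell+m$, such a level exceeds $\ell$. Otherwise some obstacle had order $v$, and the levels from $v-m+1$ to $\ell$ were blocked already. In both cases no level at most $\ell$ becomes blocked, so $\Psi$ does not decrease. Neither does $\Phi$, since the state was not clear. ∎

We can now state the required amount of coarsening:

$$w\ \ge\ m\max\Big\{1,\ \frac1q-q\Big\}.\tag{3.3}$$

When $m=1$, the integer $w$ satisfies (3.3) if and only if $w\ge1/q-q$, which is equivalent to (1.2).

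**Proposition 3.3.** *Under A3 and (3.3), almost surely, if $\Delta_k\to0$, then infinitely many unsuccessful iterations are genuine.*

*Proof.* Number all trials consecutively. If trial $t$ is a test, let $\xi_t$ be the entry of the table that corresponds to its type and outcome. Otherwise let $\xi_t=0$. Observe that

$$qw-pm(1+q)\;=\;q(w-mp)-pm\;=\;qw-m(1-q^2)\;\ge\;0.\tag{3.4}$$

A test returns a value with conditional probability at least $q$, so each $\xi_t$ has nonnegative conditional mean.

The partial sums of $\xi_t$ are therefore the sum of a nondecreasing process and a martingale with bounded increments. Almost surely, such a martingale either converges to a finite limit or has limit superior $+\infty$ [7, section 4.3]. Hence the partial sums almost surely do not tend to $-\infty$.

Suppose that only finitely many unsuccessful iterations are genuine. After the last of them, Lemma 3.2 bounds $\Phi$ below by these partial sums minus a constant. Since $\Phi\le\ell+m$, the levels do not tend to $-\infty$. ∎

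### 3.3. Main convergence result.

**Theorem 3.4.** *Under A1–A3 and (3.3), there is almost surely a convergent refining subsequence $\{x_k\}_{k\in K}$ such that*

$$f_\Omega(x_k+\Delta_kd)\ \ge\ f(x_k)-\Delta_k^2\qquad\text{for all }k\in K\text{ and }d\in D_k.\tag{3.5}$$

Note that (3.5) concerns the true objective at all poll points, including those at which no value was returned.

*Proof.* If $\Delta_k\to0$, Proposition 3.3 supplies infinitely many genuine unsuccessful iterations, and they satisfy (3.5).

Otherwise $\limsup_k\ell_k>-\infty$, while $\liminf_k\ell_k=-\infty$ by (2.1). For every sufficiently negative integer $J$, the level then passes infinitely often from at least $J$ to below $J$. Some level $j\in[J,J+a-1]$ therefore carries infinitely many unsuccessful iterations. By Lemma 3.1(ii) with $\eta=(\tau^j\Delta_0)^2$, all but finitely many of them satisfy (3.5). Choosing one for each $J$, with increasing indices as $J\to-\infty$, gives a refining subsequence.

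In both cases, A2 allows us to extract a convergent subsequence. ∎

From here the argument of [3] applies to $f$ itself. Recall that, for $f$ Lipschitz near $\hat x$,

$$f^\circ(\hat x;d)=\limsup_{y\to\hat x,\ t\downarrow0}\frac{f(y+td)-f(y)}{t}.$$

If $f$ is strictly differentiable at $\hat x$, then it is Lipschitz nearby and $f^\circ(\hat x;d)=\nabla f(\hat x)^Td$ [6]. For a polyhedron $\Omega$, the poll sets *conform* to $\Omega$ [3, 12] if there is an $\epsilon>0$ such that, for every $k$ and every boundary point $y$ within $\epsilon$ of $x_k$, a subset of $D_k$ generates the tangent cone $T_\Omega(y)$.

**Corollary 3.5.** *Under A1–A3 and (3.3), there is almost surely a limit $\hat x$ of a refining subsequence with the following properties.*

(i) *If $\hat x$ is interior to $\Omega$ and $f$ is Lipschitz near $\hat x$, then $f^\circ(\hat x;d)\ge0$ for all $d$ in some positive spanning subset of $D$.*

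(ii) *If $\hat x$ is interior to $\Omega$ and $f$ is strictly differentiable at $\hat x$, then $\nabla f(\hat x)=0$.*

(iii) *If $\Omega$ is a polyhedron, the poll sets conform to it, and $f$ is strictly differentiable at $\hat x$, then $\hat x$ is a KKT point of (1.1).*

*Proof.* Take the subsequence of Theorem 3.4, and thin it so that $D_k$ is a fixed set $\hat D$. Let $f$ be Lipschitz near its limit $\hat x$. If $d\in\hat D$ and $x_k+\Delta_kd\in\Omega$ for all large $k\in K$, then dividing (3.5) by $\Delta_k$ gives $f^\circ(\hat x;d)\ge0$. This proves (i), and (ii) follows because $\hat D$ positively spans $\mathbb R^n$.

For (iii), we may assume that $\hat x$ is on the boundary. Then $\hat D$ contains generators of $T_\Omega(\hat x)$. A step along one of them preserves the constraints active at $\hat x$, and for large $k\in K$ it is too short to violate the others. Thus $\nabla f(\hat x)^Td\ge0$ on the generators, and hence on $T_\Omega(\hat x)$. ∎

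If the bound $w^+$ is replaced by a cap on the mesh size, the failure rate need not be known.

**Corollary 3.6.** *Suppose that each improvement is followed by $\Delta_{k+1}=\min\{\tau^{w_k}\Delta_k,\Delta_0\}$, where $w_k$ are nonnegative integers tending to infinity. Under A1–A3, the conclusions of Theorem 3.4 and Corollary 3.5 hold for every $p<1$.*

*Proof.* The mesh sizes are bounded, so (2.1) holds, and Lemma 3.1 is unaffected. Fix any $w$ satisfying (3.3), and use it to define $\xi_t$. If $\Delta_k\to0$, then eventually the cap is inactive and $w_k\ge w$. The estimates of Lemma 3.2 then have only finitely many exceptions, which is all that the proof of Proposition 3.3 requires. ∎

### 3.4. Sharpness of the threshold.

The counterexamples start at $x_0=0$ and use the following drift estimate, which is of the kind underlying [11].

**Lemma 3.7.** *Divide a run into stages. Let $u_i$ and $\delta_i$ be the incumbent and mesh size at the start of stage $i\ge0$. Suppose that there are constants $C,\mu>0$, independent of $\Delta_0$, such that whenever $\|u_i\|+C\delta_i\le1/2$:*

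- *all trial points of stage $i$ lie within $C\delta_i$ of $u_i$;*
- *the change in level over the stage has absolute value at most $C$ and conditional mean at most $-\mu$.*

*Then, with probability tending to 1 as $\Delta_0\to0$, the iterates converge to a point of norm at most $1/2$.*

*Proof.* Expanding the exponential gives $\theta\in(0,1]$ and $\lambda<1$ such that, for these stages, the conditional mean of $\delta_{i+1}^\theta$ is at most $\lambda\delta_i^\theta$. Let $\sigma$ be the first $i$ with $C(\delta_0+\dots+\delta_i)>1/2$. The hypotheses apply to all stages $i<\sigma$, so $E[\delta_i^\theta\mathbf 1_{\{i\le\sigma\}}]\le\lambda^i\Delta_0^\theta$. If $\sigma<\infty$, then $\sum_{i\le\sigma}\delta_i^\theta\ge(2C)^{-\theta}$. Hence

$$\Pr\{\sigma<\infty\}\le\frac{(2C\Delta_0)^\theta}{1-\lambda}.$$

If $\sigma=\infty$, then $C\sum_i\delta_i\le1/2$, and the conclusion holds. ∎

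**Theorem 3.8.** *Let $\Omega=\mathbb R^n$, let failures be independent at rate $p$, and fix a rational $\tau>1$ and an integer $w\ge0$.*

(i) *If $p\le p^*(w)$, then every standard instance, applied to any continuously differentiable function with bounded level sets, almost surely has a stationary limit point.*

(ii) *If $p>p^*(w)$, then there is a standard instance with $n=1$ and an empty SEARCH that, applied to $f(x)=(x-1)^2$ from $x_0=0$, converges to a nonstationary point with probability tending to 1 as $\Delta_0\to0$.*

*Proof.* Part (i) is a case of Corollary 3.5(ii).

For (ii), take $G=1$ and poll sets of the form $\{z,-1\}$, where $z$ is a positive integer. While the trial points remain in $[-1/2,1/2]$, an iteration improves exactly when $x_k+\Delta_kz\notin F$. This point is either new or an obstacle, so it fails with conditional probability at least $p$. If $w=0$, take $z=1$ and apply Lemma 3.7 with single iterations as stages. From now on let $w\ge1$.

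*The instance.* Fix a large integer $T$ and put $B=(w+2)T$. Choose an integer $L>1+\tau^B$ with $L\equiv1\pmod r$, and define

$$z_t=s^BL^{T-t},\qquad t=1,\dots,T.$$

These integers are coprime to $r$. Each stage begins with an empty stack of pairs (level, point). Its iterations are of two kinds.

- *Replay.* If the top of the stack is $(\ell_k,y)$, remove it and use $z=(y-x_k)/\Delta_k$.
- *Probe.* Otherwise use $z=z_t$, where this is the $t$th probe of the stage. If this probe improves, $t\ge2$, and probe $t-1$ was unsuccessful, push $(\ell_k,y)$, where $y$ is the right-hand poll point of iteration $k-1$.

The stage ends after its $T$th probe.

When a pair is pushed, iteration $k-1$ was an unsuccessful probe or a replay. It therefore had incumbent $x_k$ and level $\ell_k+1$, and $y\in F$. In particular, every replay is unsuccessful. The levels on the stack increase strictly toward the top and never exceed the current level, and probes take place strictly above all of them. A stage has at most $T$ replays, so its levels differ by at most $B$.

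*The replay directions are admissible.* By the choice of $L$, the length $\Delta_kz_t$ of each probe exceeds the total length of all later probes in the stage. Every point on the stack was the target of a failed probe in this stage. It therefore stays to the right of the incumbent, and $z>0$.

Next, the right-hand poll point of every iteration has order equal to the level of that iteration. This is clear for probes. If $(j,y)$ is pushed, then by induction $y$ had order $j+1$ before the improving step. By (3.2), that step changes its order to $j$. Further steps before the replay are at levels above $j$, and they leave this order unchanged. The replay direction thus satisfies $z\in\mathcal R\setminus r\mathcal R$.

On the other hand, $z$ is a signed sum of numbers $\tau^iz_t$ with $|i|\le B$. Since $s^B$ divides each $z_t$, the denominator of $z$ divides a power of $r$. Hence $z$ is an integer not divisible by $r$.

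The directions used in a stage are determined by the outcomes of its $T$ probes, so only finitely many can occur. Let $D$ consist of these and $\pm1$. The deterministic bounds in Lemma 3.7 then hold for some $C$. If a stage would start with $|u_i|+C\delta_i>1/2$, use $\{1,-1\}$ from then on. This defines a standard instance.

*The drift.* Let $Y_t$ be the level minus the stack size after probe $t$, with $Y_0$ the initial level of the stage. Replays do not change this difference. A failed probe changes it by $-1$. An improving probe changes it by $w-1$ if it causes a push, and by $w$ otherwise.

Put $\tilde Y_t=Y_t+q$ if $t=0$ or probe $t$ improved, and $\tilde Y_t=Y_t$ otherwise. The increments of $\tilde Y_t$ are exactly those of types I and II in Lemma 3.2, with $m=1$. By the identities in (3.4), their conditional means are at most $-\gamma$, where

$$\gamma=1-q^2-qw>0 .$$

Let $S$ be the final stack size. If $S>0$, suppose that the bottom pair was pushed at level $j$ by probe $T-u+1$. Then $S\le u$ and $Y_{T-u}=j$. The levels on the stack are distinct and lie between $j$ and the final level, so $Y_T\ge j-1$. Therefore

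$$S\le\sum_{u=1}^Tu\,\mathbf 1_{\{\tilde Y_T-\tilde Y_{T-u}\ge-2\}}.$$

By the Azuma–Hoeffding inequality, the probability of the $u$th event decays exponentially in $u$, uniformly in $T$ and in the earlier stages. Thus the conditional mean of $S$ is at most a constant $C_1$ that depends only on $p$ and $w$.

The change in level over the stage is $Y_T-Y_0+S$. Its conditional mean is at most $-\gamma T+1+C_1$, which is negative for large $T$. Lemma 3.7 completes the proof, since $f'\le-1$ on $[-1/2,1/2]$. ∎

In the absence of failures, the convergence theory is indifferent to whether the SEARCH stops at its first improvement. With failures, it is not.

*Example 3.9.* Let $\tau$ be an integer, let $w\ge0$ be arbitrary, and let failures be independent at any rate $p>0$. Take $f(x)=(x-1)^2$, $x_0=0$, $D=\{1,-1\}$, $a=1$, and $w_k=w$. Allow an iteration to continue after an improvement and then accept the best point found, as [3] does.

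At level $\ell$, let the SEARCH try $x+\Delta,x+2\Delta,\dots$ until $\tau^w$ consecutive points have failed. Suppose that all these points are at most $1/2$. If none returned a value, the poll is unsuccessful. Otherwise the last point $x'$ that returned a value is accepted. The next $w+1$ iterations, run with an empty SEARCH, poll the known failures $x'+\tau^i\Delta$ for $i=w,\dots,0$, and are unsuccessful. In both cases the level becomes $\ell-1$, and we repeat.

Each scan has expected length at most $\tau^wp^{-\tau^w}\Delta$. The scans therefore have total expected length $O(\Delta_0)$. By Markov's inequality, the iterates converge to a point of $[0,1/2]$ with probability $1-O(\Delta_0)$. For integer $\tau$, then, no fixed coarsening exponent protects all nonopportunistic instances against any positive failure rate.

### 3.5. Results for fixed poll sets.

The instance in Theorem 3.8(ii) deliberately polls old failures. We now find the threshold for instances in which such repetitions are excluded locally. Throughout this section, $\Omega=\mathbb R^n$, failures are independent at rate $p$, the SEARCH is empty, $D_k=D$, $a=1$, and $w_k=w$. Define

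$$h=h(D)=\min_{g\ne0}\ \#\{d\in D:\ g^Td<0\}.$$

Thus $D$ is a positive $h$-spanning set in the terminology of [10, 14]. The coordinate directions and the minimal positive bases have $h=1$.

**Definition 3.10.** *The pair $(D,\tau)$ is* nonrepeating *if the following holds for every $g\ne0$. Whenever*

$$d=\tau^jd'+\sum_{i=1}^N\tau^{j_i}d_i,\qquad N\ge0,\tag{3.6}$$

*with integer exponents and members of $D$ satisfying $g^Td<0$, $g^Td'<0$, and $g^Td_i\le0$, we have $j=0$ and $d'=d$.*

**Lemma 3.11.** *The pair $(D,\tau)$ is nonrepeating in each of the following cases.*

(i) *The set $D$ is $[G,-G]$ or a minimal positive basis, and $\tau$ is not an integer.*

(ii) *Any $n$ members of $D$ are linearly independent; no member is a sum of two or more members from a common open half-space, repetitions allowed; and the denominator $s$ exceeds a constant that depends only on $\bar Z$.*

*Proof.* We may take $G=I$.

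In case (i), compare the coefficients of $d$ in (3.6). For the coordinate directions this is possible because $-d$ cannot occur. For a minimal positive basis it is possible because the members with $g^Td_i\le0$ form a proper subset, which is linearly independent. We find that 1 is a sum of powers of $\tau$.

If this sum had two or more terms, all exponents would be negative. Clearing denominators would then show that $s>1$ divides a power of $r$, which is false. So exactly one term of (3.6) uses $d$, and its exponent is zero. Multiplying (3.6) by $g^T$ shows that all other terms are orthogonal to $g$. The distinguished term must therefore be $\tau^jd'$.

In case (ii), let $E=\{e\in D:g^Te\le0\}$. The members of $E$ orthogonal to $g$ are linearly independent. By perturbing and scaling $-g$, we obtain a vector $v$ with $1\le v^Te\le C$ on $E$. There are finitely many sets $E$, so $C$ can be chosen to depend only on $D$. Multiplying (3.6) by $v^T$ shows that at most $C$ terms on its right side have nonnegative exponents.

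Let $t$ be the maximum of 0 and all the exponents. Let $b$ be the sum of the directions that occur with exponent $t$, minus $d$ if $t=0$. Dividing (3.6) by $\tau^t$ and clearing powers of $r$ shows that $s$ divides every entry of $b$. Hence $b=0$ once $s>(C+1)\max_{e\in D}\|e\|_\infty$.

This excludes $t>0$, since then $v^Tb>0$. So $d$ is the sum of the terms with exponent zero, and by hypothesis there is exactly one. The other terms sum to zero, and multiplication by $v^T$ shows that there are none. ∎

**Theorem 3.12.** *Assume the setting of this section.*

(i) *If $p^h>w/(w+1)$, there is a continuously differentiable convex function with bounded level sets on which the iterates, started at 0, converge to a nonstationary point with probability tending to 1 as $\Delta_0\to0$.*

(ii) *Suppose that $p^h\le w/(w+1)$, that $(D,\tau)$ is nonrepeating, and that $f$ is continuously differentiable with bounded level sets. Then, almost surely, every limit of a refining subsequence is stationary.*

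*Proof.* For (i), let the unit vector $g$ attain the minimum that defines $h$, and put

$$f(x)=(1+g^Tx)^2+\max\{0,\|x\|^2-1\}^2 .$$

On the ball $\|x\|\le1/2$, this function has no stationary point and is strictly increasing in $g^Tx$. A poll within this ball contains exactly $h$ points with lower values, and each is new or an obstacle. The conditional mean of the change in level is therefore at most $w-(w+1)p^h<0$. Apply Lemma 3.7.

For (ii), note that $w\ge1$. Let $g=\nabla f(\bar x)\ne0$. Choose $\rho,\varepsilon,\bar\delta>0$ such that, for $x$ in the open ball $U=B(\bar x,2\rho)$, $0<t\le\tau^w\bar\delta$, and $d\in D$,

$$f(x+td)\le f(x)-\varepsilon t\ \text{ if }g^Td<0,\qquad f(x+td)>f(x)\ \text{ if }g^Td>0.\tag{3.7}$$

Countably many of the balls $B(\bar x,\rho)$ cover the nonstationary points. It therefore suffices to show that, almost surely, no subsequence with $\Delta_k\to0$ lies in a given one of them.

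Fix a rational $\delta\in(0,\bar\delta]$. Call iteration $i$ *coarse* if $x_i\in U$ and $\delta<\Delta_i\le\tau^w\delta$. By (3.7) and Lemma 3.1(ii), only finitely many coarse iterations are unsuccessful. Every iteration is unsuccessful with conditional probability at least $p^{|D|}$. The conditional Borel–Cantelli lemma [7, section 4.3] therefore shows that, almost surely, only finitely many iterations are coarse.

Now condition on the run up to the start of an iteration $k$ with $x_k\in B(\bar x,\rho)$ and $\Delta_k\le\delta$. Let $\sigma$ be the first $i\ge k$ with $x_i\notin U$ or $\Delta_i>\delta$. For $k\le i<\sigma$, call $x_i+\Delta_id$ a *descent point* if $g^Td<0$.

A descent point of iteration $i'<\sigma$ cannot belong to the poll set of an iteration $i\in[k,i')$. Indeed, by (3.7) all intervening steps use directions with $g^Td\le0$, so such a coincidence would give an identity (3.6). Definition 3.10 would then force $\ell_i=\ell_{i'}$ and $x_i=x_{i'}$, which is impossible.

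Call $i\in[k,\sigma)$ *stale* if one of its descent points was tried before iteration $k$. That point was an obstacle of depth at least $\varepsilon\Delta_i$ at the start of iteration $k$, and it accounts for only one stale iteration. Hence the number of stale iterations is at most the number of obstacles at that time, and

$$\sum_{i\text{ stale}}\Delta_i\ \le\ W_k(\delta):=\sum_{y}\min\{\delta,\ \operatorname{depth}(y)/\varepsilon\},$$

where $y$ ranges over those obstacles. Grouping them by dyadic depth, Lemma 3.1(i) gives

$$\sup_kW_k(\delta)\le C\delta+\sum_{j\ge2}Cj\min\{\delta,2^{1-j}/\varepsilon\}\longrightarrow0\quad\text{as }\delta\to0.\tag{3.8}$$

An iteration in $[k,\sigma)$ that is not stale has at least $h$ untried descent points. It improves with conditional probability at least $1-p^h\ge1/(w+1)$. This has two consequences.

First, the level plus the number of completed stale iterations, stopped at $\sigma$, is a submartingale that is bounded above. It therefore converges. Every iteration that is not stale changes it by at least 1 in absolute value, so $\sigma<\infty$ almost surely.

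Second, at an iteration that is not stale, the conditional mean of $\Delta_{i+1}$ is at least $(1+\kappa)\Delta_i$, where

$$1+\kappa=\frac{\tau^w+w\tau^{-1}}{w+1}>1$$

by the arithmetic–geometric mean inequality. Sum the expected increments up to $\min\{\sigma,N\}$ and let $N\to\infty$. This gives

$$\kappa\,E\sum_{i=k}^{\sigma-1}\Delta_i\ \le\ \tau^w\delta+(1+\kappa)W_k(\delta).\tag{3.9}$$

Call $k$ *favorable* if $x_k\in B(\bar x,\rho)$, $\Delta_k\le\delta$, and the right side of (3.9) is at most $\kappa\rho/(2\max_{d\in D}\|d\|)$. For such a $k$, Markov's inequality shows that, with conditional probability at least $1/2$, the iterates travel less than $\rho$ before $\sigma$. In that case iteration $\sigma$ is coarse.

Apply Lévy's zero–one law [7, section 4.6] to the event that a coarse iteration occurs after a given index. It shows that, almost surely, infinitely many favorable iterations would imply infinitely many coarse ones. So, almost surely, there are only finitely many favorable iterations for each rational $\delta$. By (3.8), however, a subsequence in $B(\bar x,\rho)$ with $\Delta_k\to0$ would contain infinitely many favorable iterations for every sufficiently small $\delta$. No such subsequence exists. ∎

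Convergent refining subsequences exist by (2.1), so (ii) is not vacuous. Theorem 3.12 also tells us how many fixed directions are needed for a given failure rate.

**Corollary 3.13.** *In the setting of this section, let $w\ge1$ and*

$$h_p=\left\lceil\frac{\log(1+1/w)}{\log(1/p)}\right\rceil .$$

*If a poll set almost surely yields a stationary limit point for all $x_0$, all $\Delta_0$, and all continuously differentiable functions with bounded level sets, then it has at least $n-1+2h_p$ members. Some set of exactly this size has that property for every $\tau$ with a sufficiently large denominator.*

*Proof.* Theorem 3.12(i) requires $h(D)\ge h_p$. A hyperplane through the origin and $n-1$ members of $D$ has at least $h(D)$ members strictly on each side. This gives the lower bound.

For the converse, Gale's lemma [8], in the form proved in [15, section 3.5], states that every open half-space bounded by a hyperplane through the origin contains at least $h_p$ of the vectors

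$$(-1)^i(1,i,\dots,i^{n-1})^T,\qquad i=1,\dots,n-1+2h_p .$$

Any $n$ of these are linearly independent. Choose distinct primes $\pi_i$, and let $d_i$ be the $i$th vector multiplied by $\prod_{j\ne i}\pi_j$.

Suppose that $d_i$ is a sum of members from a common open half-space. Reducing the first coordinate modulo $\pi_i$ shows that $d_i$ itself occurs in the sum. The remaining terms then sum to zero, so there are none. Lemma 3.11(ii) and Theorem 3.12(ii) apply. ∎

For $p=0.66$ and $w=1$, a suitable set of $n+3$ directions with a suitable $\tau$ therefore has the guarantee. The $2n$ coordinate directions do not have it for any $\tau$. The construction is an existence proof and makes no attempt to give a well-conditioned set.

## 4. Concluding remarks.

The analysis of Audet and Dennis relates the optimality conditions at a limit point to the directions and to the local smoothness of the objective. When failures are dense, the coarsening rule matters as well. For standard instances on smooth unconstrained problems with bounded level sets and independent failures, there are three regimes.

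1. If $w\ge1/q-q$, every instance almost surely has a stationary limit point.
2. If $1/q-1\le w<1/q-q$, some instances fail, but coordinate search with noninteger $\tau$ retains the guarantee.
3. If $w<1/q-1$, coordinate search can fail for every $\tau$.

The rationality of $\tau$ is known to be needed for (2.1) [1]. Here it has a second use, since it limits how often old failures can obstruct new polls.

Several questions remain open. Theorem 3.4 provides one good refining subsequence, and we obtain a conclusion about all of them only in Theorem 3.12. For coordinate search with halving and doubling, our results give convergence for $p\le(3-\sqrt5)/2$ and counterexamples for $p>1/2$, but they do not decide the rates in between. We do not know whether (3.3) is exact when $m>1$, and we have not bounded the number of evaluations needed to reach a given accuracy.
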